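# Optimal conditioning of Cauchy matrices and the convergence of Zolotarev interpolants of the exponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Güttel and Shao approximate $\exp(-tz)$ for $z\ge0$ by rational interpolants with shared real Zolotarev poles, whose residues solve an ill-conditioned Cauchy system. We determine how much of this ill-conditioning is unavoidable. For every $n\times n$ Cauchy matrix with distinct complex nodes, the least 2-norm condition number under row and column scaling is exactly the reciprocal of the degree $n-1$ Zolotarev number of its two node sets. Consequently, the Beckermann–Townsend bound on the normalized singular values is attained on separated compact real sets. After an explicit scaling, the matrix of Güttel and Shao is diagonalized by a discrete cosine transform, and its condition number is within a factor of two of the best possible for nodes in the same intervals. For pole intervals proportional to $n$, we find the exact order of the interpolation error and of the residues at all but one time $t>0$. For an explicit choice of interval, the resulting convergence exponent is asymptotically optimal as $t_{\max}/t_{\min}\to\infty$.

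## 1 Introduction

Let $A$ be a symmetric positive semidefinite matrix. When $\exp(-tA)\mathbf b$ is needed for many $t$ in a positive interval $T=[t_{\min},t_{\max}]$, it pays to approximate $\exp(-tz)$ by rational functions

$$
r_{t,n}(z)=\sum_{j=1}^n\frac{\alpha_j(t)}{z-\sigma_j}
$$

whose poles do not depend on $t$. The same $n$ independent linear solves then serve all time points. Two quantities describe such a family:

$$
E_n(t)=\sup_{z\ge0}|r_{t,n}(z)-e^{-tz}|,\qquad 
\Lambda_n(t)=\sum_{j=1}^n\frac{|\alpha_j(t)|}{|\sigma_j|}.
$$

The first gives the time-uniform error $E_{n,T}=\sup_{t\in T}E_n(t)$. For negative poles, the second bounds the amplification of the residuals of the solves [13, Theorem 4.1].

Güttel and Shao [13] take poles $\sigma_j\in[c,d]\subset(-\infty,0)$ and interpolation points $\vartheta_i\ge0$ from the extremal function of Zolotarev's third problem,

$$
Z_m(\mathcal E,\mathcal F)=\inf_{\deg r\le m}\frac{\sup_{\mathcal E}|r|}{\inf_{\mathcal F}|r|},
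$$

with $\mathcal E=[0,\infty]$, $\mathcal F=[c,d]$ and $m=n$. The infimum is over complex rational functions. The residues then solve

$$
C\boldsymbol\alpha(t)=\mathbf f(t),\qquad C_{ij}=\frac1{\vartheta_i-\sigma_j},\qquad f_i(t)=e^{-t\vartheta_i}. \tag{1.1}
$$

This system is so ill-conditioned that 128-digit arithmetic is recommended in [13]. However, the scaling of its rows and columns is arbitrary, and its nodes were selected for accuracy alone. We therefore ask: *what is the least condition number that any scaling, or any choice of nodes in the same sets, can achieve, and how much of it appears in the residues?*

One direction is known. Write $\mathrm{sv}_1\ge\mathrm{sv}_2\ge\cdots$ for singular values. Beckermann and Townsend [5, Theorem 2.1] proved that every matrix $M$ with entries $g_ih_j/(x_i-y_j)$, where $x_i\in\mathcal E$ and $y_j\in\mathcal F$, satisfies

$$
\mathrm{sv}_{m+1}(M)\le Z_m(\mathcal E,\mathcal F)\,\mathrm{sv}_1(M). \tag{1.2}
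$$

Fasi and Hashemi [7] recently used this inequality to bound condition numbers from below, and observed that it can be close to the computed values. Beckermann [3] determined the least condition numbers of related structured matrices up to factors algebraic in $n$. See also [9] for Pick matrices and [4] for the asymptotics of discrete Zolotarev numbers. The closest exact result we know is due to Moussa [16]: on separated real sets, $Z_m$ is the least *relative entrywise* error of a rank-$m$ approximation of the Cauchy kernel. We have not found an earlier identity between Zolotarev numbers and optimal condition numbers.

Our first result, in section 2, is such an identity. For any $n\times n$ Cauchy matrix with distinct complex nodes $X$ and $Y$,

$$
\min_{D_1,D_2\ \text{diagonal}}\kappa_2(D_1CD_2)=\frac1{Z_{n-1}(X,Y)}.
$$

We deduce that (1.2) is attained on separated compact real sets.

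In section 3 we diagonalize a scaled version of (1.1) in closed form. Its normalized singular values are values of a Jacobi elliptic function, and all are within a factor of two of the bound (1.2). This also yields the lower bound on the smallest singular value of $C$ that is requested in [13, section 4.4].

In section 4 we let the pole interval grow in proportion to $n$. For a single repeated pole, the convergence theory goes back to Andersson [1], with recent extensions in [12, 20]. We obtain a counterpart for the Zolotarev interpolants and show that, apart from one exceptional time, $\Lambda_n(t)$ has the order of the error multiplied by the optimal condition number. Section 5 contains examples, and section 6 concludes.

## 2 Optimal scaling of Cauchy matrices

Let $X=\{x_1,\dots,x_n\}$ and $Y=\{y_1,\dots,y_n\}$ consist of $2n$ distinct complex numbers, and let $C=[1/(x_i-y_j)]$. With $P(z)=\prod_i(z-x_i)$ and $Q(z)=\prod_j(z-y_j)$, define

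$$
G_{ij}=\left|\frac{Q(x_i)}{P'(x_i)}\right|^{1/2}\frac1{x_i-y_j}\left|\frac{P(y_j)}{Q'(y_j)}\right|^{1/2}. \tag{2.1}
$$

**Theorem 2.1.** *With the minimum taken over nonsingular diagonal matrices,*

$$
\min_{D_1,D_2}\kappa_2(D_1CD_2)=\kappa_2(G)=\|G\|_2^2=\frac1{Z_{n-1}(X,Y)}.
$$

*Proof.* Choose $\xi_i$ and $\eta_j$ with $\xi_i^2=P'(x_i)Q(x_i)$ and $\eta_j^2=-P(y_j)Q'(y_j)$. For a polynomial $p$ of degree at most $n-1$, put

$$
\mathbf p_X=\big(p(x_i)/\xi_i\big)_i,\qquad \mathbf p_Y=\big(p(y_j)/\eta_j\big)_j.
$$

Every vector in $\mathbb C^n$ equals $\mathbf p_Y$ for exactly one such $p$. Lagrange interpolation on $Y$ gives $\mathbf p_X=B\mathbf p_Y$, where

$$
B_{ij}=\frac{Q(x_i)}{\xi_i}\,\frac1{x_i-y_j}\,\frac{\eta_j}{Q'(y_j)}.
$$

The matrices $B$ and $G$ differ by unitary diagonal factors, so they have the same singular values.

If $p$ and $q$ have degree at most $n-1$, then $pq/(PQ)=O(z^{-2})$ at infinity, and its residues sum to zero. This says that $\mathbf p_X^T\mathbf q_X=\mathbf p_Y^T\mathbf q_Y$. Hence $B^TB=I$, and $\kappa_2(G)=s^2$ with $s=\|B\|_2=\|G\|_2$.

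Take unit vectors with $B\mathbf v=s\mathbf u$ and $B^*\mathbf u=s\mathbf v$. Conjugating the second equation and using $B^T=B^{-1}$, we obtain

$$
B\overline{\mathbf v}=s^{-1}\overline{\mathbf u}.
$$

Define $p$ and $q$ by $\mathbf p_Y=\mathbf v$ and $\mathbf q_Y=\overline{\mathbf v}$. Then $\mathbf p_X=s\mathbf u$ and $\mathbf q_X=s^{-1}\overline{\mathbf u}$, so

$$
|q|=s^{-2}|p|\ \text{ on }X,\qquad |q|=|p|\ \text{ on }Y.
$$

If $p$ vanishes at no node, the function $q/p$ shows that $Z_{n-1}(X,Y)\le s^{-2}$.

Otherwise, $p$ and $q$ vanish on the same set $N$ of at most $n-1$ nodes. Choose a polynomial $h$ of degree at most $n-1$ that equals $s^{-2}$ on $N\cap X$ and $1$ on $N\cap Y$. As $\delta\to0$, the modulus of $(q+\delta h)/(p+\delta)$ tends to $s^{-2}$ on $X$ and to $1$ on $Y$. Again $Z_{n-1}(X,Y)\le s^{-2}$.

Together with (1.2), this gives

$$
\kappa_2(D_1CD_2)\ge \frac1{Z_{n-1}(X,Y)}\ge s^2=\kappa_2(G)
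$$

for all $D_1,D_2$. Since $G$ is itself a scaling of $C$, the assertion follows. ∎

The relation $B^TB=I$ is a form of the classical inversion formula for Cauchy matrices [18]; see also [8, 10]. Extreme singular vectors whose entries have equal moduli are a familiar criterion for optimal scaling [2, 11]. Forming a quotient from a singular vector and its conjugate is a device of Carathéodory–Fejér approximation [19]. The new observation is that here this quotient solves Zolotarev's problem.

We next optimize over the nodes, using the following alternation theorem [16, Lemma 2]. Let $\mathcal E,\mathcal F\subset\mathbb R$ be compact, with $\max\mathcal F<\min\mathcal E$ and more than $m\ge1$ points each. Then the extremal function $r$ for $Z_m(\mathcal E,\mathcal F)$ exists and is unique up to a constant factor. It is characterized by the existence of points $x_0<\dots<x_m$ in $\mathcal E$ and $y_0>\dots>y_m$ in $\mathcal F$ such that

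$$
\frac{r(x_i)}{r(y_j)}=(-1)^{i+j}\,\frac{\max_{\mathcal E}|r|}{\min_{\mathcal F}|r|}. \tag{2.2}
$$

**Theorem 2.2.** *For such $\mathcal E$, $\mathcal F$ and $m$, the least condition number of a diagonally scaled Cauchy matrix of order $m+1$ with nodes in $\mathcal E$ and $\mathcal F$ is $1/Z_m(\mathcal E,\mathcal F)$. It is attained by the matrix (2.1) on the points (2.2), for which (1.2) is an equality.*

*Proof.* Let $X$ and $Y$ be the sets of points in (2.2). The function $r$ also satisfies the characterization for the pair $(X,Y)$. Hence $Z_m(X,Y)=Z_m(\mathcal E,\mathcal F)$. Theorem 2.1 gives the stated condition number, and (1.2) excludes a smaller one. ∎

For displacement rank $\nu$, the bound in [5] reads $\mathrm{sv}_{\nu m+1}\le Z_m\,\mathrm{sv}_1$. On the same sets it is attained by $G\otimes I_\nu$.

## 3 Diagonalization of the Zolotarev Cauchy matrix

Theorem 2.2 uses the extremal points of a Zolotarev function, whereas (1.1) uses its zeros and poles. We now show that the difference costs at most a factor of two.

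Write $[c,d]=[-b,-a]$ with $0<a<b$. We use Jacobi elliptic functions with modulus $k=\sqrt{1-a/b}$ and quarter periods $K,K'$. The standard identities needed are in [17, Chapters 20 and 22], and a similar substitution is used for quadrature in [14]. Put

$$
H=\frac{\pi K'}K,\qquad \omega=\frac{\pi\sqrt b}{2K},\qquad
z(u)=a\,\frac{\operatorname{sn}^2u}{\operatorname{cn}^2u},\qquad 
w(u)=z(u+\mathrm iK')=-\frac a{\operatorname{dn}^2u}.
$$

As $u$ runs over $[0,K]$, the functions $z$ and $w$ cover $[0,\infty]$ and $[c,d]$, which we call the plates. We abbreviate $Z_m=Z_m([0,\infty],[c,d])$.

Let $k_n$ be the modulus with nome $e^{-2nH}$, with complementary modulus $k_n'$ and quarter periods $K_n,K_n'$. Zolotarev's function is

$$
s_n(z(u))=\operatorname{cd}(2nK_nu/K;\,k_n). \tag{3.1}
$$

Indeed, the right-hand side is even with periods $2K$ and $2\mathrm iK'$, so it is rational in $z(u)$. Its zeros and poles are

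$$
\vartheta_j=z(u_j),\qquad \sigma_j=w(u_j),\qquad u_j=\frac{(2j-1)K}{2n},\qquad j=1,\dots,n.
$$

It satisfies $|s_n|\le1$ on $[0,\infty]$ and $|s_n|\ge1/k_n$ on $[c,d]$. It takes the values $(-1)^j$ at $z(jK/n)$ and $(-1)^j/k_n$ at $w(jK/n)$. By (2.2), applied after a Möbius map, $s_n$ is the extremal function used in [13], and $Z_n=k_n$. In particular, $Z_n\sim4e^{-nH}$ for fixed $a,b$.

Let $\theta_j=\pi u_j/K$. Let $W$ be the orthogonal discrete cosine transform matrix, whose columns are the normalized vectors $(\cos m\theta_j)_j$ for $m=0,\dots,n-1$. Define

$$
D_1=\operatorname{diag}\sqrt{(\vartheta_i+a)(\vartheta_i+b)},\qquad 
D_2=\operatorname{diag}\sqrt{|\sigma_j|},\qquad 
S_m=\sum_{l\in\mathbb Z}\operatorname{sech}\big((m+2nl)H\big).
$$

**Theorem 3.1.** *For all $n\ge1$ and $c<d<0$, the matrix in (1.1) satisfies*

$$
D_1CD_2=n\omega\,W\operatorname{diag}(S_0,\dots,S_{n-1})W^T. \tag{3.2}
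$$

*For $0\le m\le n-1$,*

$$
\frac{Z_m}2\le\frac{\mathrm{sv}_{m+1}(D_1CD_2)}{\mathrm{sv}_1(D_1CD_2)}
=\operatorname{dn}\Big(\frac{mK_n'}n;\,k_n'\Big)\le Z_m. \tag{3.3}
$$

*In particular, $\kappa_2(D_1CD_2)\le2/Z_{n-1}$. This is at most twice the condition number of any scaled Cauchy matrix of order $n$ with nodes in $[0,\infty)$ and $[c,d]$.*

*Proof.* We have $z(u)+a=a/\operatorname{cn}^2u$, $z(u)+b=b\operatorname{dn}^2u/\operatorname{cn}^2u$, and

$$
z(u)-w(v)=a\,\frac{1-k^2\operatorname{sn}^2u\operatorname{sn}^2v}{\operatorname{cn}^2u\operatorname{dn}^2v}.
$$

The addition formula for $\operatorname{dn}$ therefore gives

$$
\frac{\sqrt{(z(u)+a)(z(u)+b)}\,\sqrt{|w(v)|}}{z(u)-w(v)}
=\frac{\sqrt b\,\operatorname{dn}u\operatorname{dn}v}{1-k^2\operatorname{sn}^2u\operatorname{sn}^2v}
=\frac{\sqrt b}2\big(\operatorname{dn}(u-v)+\operatorname{dn}(u+v)\big). \tag{3.4}
$$

We also use the Fourier series of $\operatorname{dn}$ and its Poisson sum,

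$$
\operatorname{dn}u=\frac\pi{2K}\sum_{p\in\mathbb Z}\operatorname{sech}(pH)\,e^{\mathrm ip\pi u/K}
=\frac\pi{2K'}\sum_{l\in\mathbb Z}\operatorname{sech}\frac{\pi(u+2lK)}{2K'}. \tag{3.5}
$$

The $2n$ points $\pm u_j$ are equally spaced modulo $2K$. In the following sum over them, only the Fourier modes $p\equiv m\pmod{2n}$ survive:

$$
\sum_{v\in\{\pm u_1,\dots,\pm u_n\}}\operatorname{dn}(u_i-v)\,e^{\mathrm im\pi v/K}=\frac{n\pi}K\,S_m\,e^{\mathrm im\theta_i}.
$$

Taking real parts and using (3.4) proves (3.2).

Apply the second series in (3.5) with modulus $k_n'$. Since $\pi K_n'/K_n=2nH$, it gives

$$
S_m/S_0=\operatorname{dn}(mK_n'/n;\,k_n'),\qquad 0\le m\le n. \tag{3.6}
$$

These ratios are positive and decreasing, which proves the equality in (3.3). The upper bound is (1.2).

For the lower bound, pair the terms $\pm l$ in $S_m$ and use

$$
\operatorname{sech}(x+y)+\operatorname{sech}(x-y)=\frac{2\cosh x\cosh y}{\cosh^2x+\sinh^2y}\ge2\operatorname{sech}x\operatorname{sech}y.
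$$

This yields $S_m\ge S_0\operatorname{sech}(mH)$. Next, (3.6) gives $S_n/S_0=k_n=Z_n$ in every degree. We use this in degree $m\ge1$, along with $\cosh(x+y)\ge\cosh x\cosh y$ for $x,y\ge0$, to find

$$
Z_m=\frac{2\sum_{l\ge0}\operatorname{sech}((2l+1)mH)}{\sum_{l\in\mathbb Z}\operatorname{sech}(2lmH)}\le2\operatorname{sech}(mH).
$$

Hence $S_m/S_0\ge Z_m/2$, which is trivial for $m=0$. The last assertion follows from (1.2). ∎

We can now bound the singular values of the unscaled matrix. The constants are explicit, so $[c,d]$ may depend on $n$ in any way.

**Corollary 3.2.** *For $0\le m\le n-1$,*

$$
\frac{\pi Z_m}{4n|c|\,(\pi+\log(c/d))}\le\mathrm{sv}_{m+1}(C)\le\frac{nZ_m}{|d|}.
$$

*Proof.* The upper bound follows from (1.2) and $\|C\|_2\le n/|d|$, as in [13].

For the lower bound, let $x=K/(2n)$. The amplitude function is concave on $[0,K]$, so $\operatorname{sn}x\ge\sin(\pi/(4n))\ge1/(\sqrt2\,n)$. Since $u_n=K-x$,

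$$
\|D_1\|_2=\frac{b\operatorname{dn}x}{\operatorname{sn}^2x}\le2n^2b,\qquad \|D_2\|_2\le\sqrt b.
$$

Now (3.2) gives $\mathrm{sv}_{m+1}(C)\ge\pi S_m/(4nbK)$. Finally, $S_m\ge Z_m/2$ because $S_0\ge1$, and $2K\le\pi+\log(b/a)$ by [17, (19.9.1)]. ∎

The factorization also solves the interpolation problem in closed form:

$$
\boldsymbol\alpha(t)=\frac1{n\omega}\,D_2W\operatorname{diag}(S_0^{-1},\dots,S_{n-1}^{-1})\,W^TD_1\mathbf f(t).
$$

Each time point thus requires two cosine transforms and three diagonal scalings.

## 4 Convergence and growth of the residues

We now fix $0<a<b$ and use the pole interval $[-nb,-na]$ in degree $n$. The starting interval of [13, Algorithm 2] has this form. The quantities $E_n(t)$ and $\Lambda_n(t)$ are invariant under scaling of $z$. We may therefore keep the nodes and poles of section 3 and interpolate $e^{-ntz}$ instead.

### 4.1 The rate function

Let $\Pi(\zeta)=\zeta(\zeta+a)(\zeta+b)$. In terms of $\zeta=z(u)$, the variable $\theta=\pi u/K$ is

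$$
\theta(\zeta)=\omega\int_0^\zeta\frac{d\xi}{\sqrt{\Pi(\xi)}}.
$$

It maps the upper half-plane onto the rectangle $0<\operatorname{Re}\theta<\pi$, $0<\operatorname{Im}\theta<H$. Put $U=\operatorname{Im}\theta$, and extend it by $U(\bar\zeta)=U(\zeta)$. Then $U$ is continuous, equals $0$ on $[0,\infty]$, and equals $H$ on $[-b,-a]$. Off the plates it is harmonic, with $0<U<H$.

For $t>0$, consider the cubic equation

$$
\zeta(\zeta+a)(\zeta+b)=-\omega^2/t^2. \tag{4.1}
$$

One root lies to the left of $-b$. With $t_c=\omega/\max_{[-a,0]}|\Pi|^{1/2}$, the other two are nonreal for $t<t_c$, and are distinct points of $(-a,0)$ for $t>t_c$. Let $\zeta_t$ be the root of largest real part in the closed upper half-plane, and define

$$
\Phi(t)=t\operatorname{Re}\zeta_t+U(\zeta_t).
$$

For $b=a$, the substitution $\zeta=-a\xi^2$ reduces (4.1) to Andersson's equation $at(\xi^3-\xi)+1=0$.

Write $\psi(\zeta)=t\zeta-\mathrm i\theta(\zeta)$ and $V_t(\zeta)=t\operatorname{Re}\zeta+U(\zeta)$, so that $V_t=\operatorname{Re}\psi$ in the upper half-plane. The argument of $\sqrt\Pi$ lies in $(0,3\pi/2)$ there and equals $\pi/2$ on $(-a,0)$. Hence $\sqrt{\Pi(\zeta_t)}=\mathrm i\omega/t$, and $\zeta_t$ is a zero of $\psi'=t-\mathrm i\omega/\sqrt\Pi$. This zero is simple when $t\ne t_c$.

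It follows that the continuous function $\Phi$ satisfies $\Phi'(t)=\operatorname{Re}\zeta_t$ for $t\ne t_c$. By (4.1), $\operatorname{Re}\zeta_t$ vanishes only when $\zeta_t=\mathrm i\sqrt{ab}$, which happens at exactly one $t$. Moreover, $\zeta_t\sim(\omega/t)^{2/3}e^{\mathrm i\pi/3}$ as $t\to0$, and $\zeta_t\sim-\omega^2/(abt^2)$ as $t\to\infty$. Thus $\Phi$ first increases and then decreases, tends to zero at both ends, and is positive.

**Lemma 4.1.** *Let $t\ne t_c$. There is a simple polygonal path $\gamma$ from a point of $(-a,0)$ through the open upper half-plane to infinity, ending along the ray $\arg\zeta=\pi/4$, such that $V_t>\Phi(t)$ on $\gamma\setminus\{\zeta_t\}$. For $t<t_c$ it passes through $\zeta_t$ in the direction of steepest ascent of $V_t$. For $t>t_c$ it starts at $\zeta_t$ in that direction, which is vertical.*

*Proof.* Let $\Omega=\{\zeta:\operatorname{Im}\zeta>0,\ V_t(\zeta)>\Phi(t)\}$. Real parts are bounded below on $\Omega$, and $\operatorname{Re}\psi'>0$ for large $|\zeta|$. So every distant point of $\Omega$ is joined, by a horizontal segment in $\Omega$, to the quadrant $\{\operatorname{Re}\zeta>\Phi(t)/t,\ \operatorname{Im}\zeta>0\}\subset\Omega$. Hence $\Omega$ has exactly one unbounded component.

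The function $V_t$ is harmonic and nonconstant off the plates, and strictly increasing along each plate. Its only possible local maximum is therefore $-a$. By symmetry, a maximizer of $V_t$ on the closure of a bounded component of $\Omega$ is a local maximum in the plane. Every bounded component thus contains a half-disc about $-a$, and there is at most one.

Suppose $t<t_c$, and suppose that the two ascending sectors at $\zeta_t$ belong to the same component. Then there is a Jordan curve in $\Omega\cup\{\zeta_t\}$ passing through both sectors. It encloses part of a descending sector, contrary to the minimum principle. So one sector belongs to the bounded component and the other to the unbounded one. This gives $\gamma$, starting just to the right of $-a$.

Suppose $t>t_c$. On $(-a,0)$ we have $V_t'(x)=t-\omega/|\Pi(x)|^{1/2}$, so $\zeta_t$ is a strict local maximum along the real axis, and the ascending direction is vertical. If it led into a bounded component, we could join $\zeta_t$ within $\Omega$ to a point $x_0\in(-a,\zeta_t)$ with $V_t(x_0)>\Phi(t)$. This path and its mirror image would enclose $(x_0,\zeta_t)$ and no point of the plates. The minimum principle would give $V_t\ge\Phi(t)$ on $(x_0,\zeta_t)$, a contradiction. Hence the ascending direction leads into the unbounded component. ∎

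### 4.2 Exact orders

We write $f_n\asymp g_n$ if $f_n/g_n$ lies between two positive constants for all large $n$. The constants may depend on $a$, $b$ and $t$.

**Theorem 4.2.** *Fix $0<a<b$, and let $r_{t,n}$ be the Zolotarev interpolants with pole interval $[-nb,-na]$. For every $t>0$ with $t\ne t_c$,*

$$
E_n(t)\asymp n^{-1/2}e^{-n\Phi(t)},\qquad 
\Lambda_n(t)\asymp\frac{E_n(t)}{Z_{n-1}}\asymp n^{-1/2}e^{n(H-\Phi(t))}. \tag{4.2}
$$

*For every $T=[t_{\min},t_{\max}]$ with $0<t_{\min}<t_{\max}$,*

$$
R:=\lim_{n\to\infty}\frac1n\log\frac1{E_{n,T}}=\min\{\Phi(t_{\min}),\Phi(t_{\max})\}. \tag{4.3}
$$

*Proof.* Let $\Gamma$ consist of $\gamma$ and its mirror image, oriented positively around $[0,\infty)$. It separates the plates and has positive distance from both. Consider the Hermite integral

$$
I_n(z)=\frac1{2\pi\mathrm i}\int_\Gamma\frac{e^{-nt\zeta}}{s_n(\zeta)(\zeta-z)}\,d\zeta.
$$

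The rational function $r_{t,n}/s_n$ vanishes at infinity and has the same principal parts as $e^{-ntz}/s_n(z)$. The residue theorem therefore gives

$$
e^{-ntz}-r_{t,n}(z)=s_n(z)I_n(z)\quad(z\ge0),\qquad 
\alpha_j=-I_n(\sigma_j)\operatorname{Res}(s_n,\sigma_j). \tag{4.4}
$$

On $\Gamma$ we have $U\le H-\delta$ for some $\delta>0$. The theta products for $\operatorname{cd}$ [17, sections 20.5 and 22.2], with nome $e^{-2nH}$, show that uniformly on $\gamma$,

$$
s_n(\zeta)=\cos(n\theta(\zeta))\,\big(1+O(e^{-2n\delta})\big).
$$

Also $|\cos n\theta|\ge\frac12e^{nU}(1-e^{-2U})$. Since $\pi-\theta(\zeta)\sim2\omega\zeta^{-1/2}$ at infinity, $(1+|\zeta|)^{1/2}U(\zeta)$ is bounded away from zero on $\Gamma$. Hence, for large $n$,

$$
\frac1{|s_n(\zeta)|}\le M(1+|\zeta|)^{1/2}e^{-nU(\zeta)},\qquad \zeta\in\Gamma, \tag{4.5}
$$

with $M$ independent of $n$.

By (4.5) and Lemma 4.1, the part of $\gamma$ outside a neighborhood of $\zeta_t$ contributes exponentially less than $e^{-n\Phi(t)}$. Near $\zeta_t$, the quotient $e^{-nt\zeta}/s_n(\zeta)$ equals $2e^{-n\psi(\zeta)}$ up to an exponentially small relative error. For $z$ on the plates, the functions $1/(\zeta-z)$ are uniformly bounded and equicontinuous on $\gamma$. Laplace's method and conjugate symmetry now give, uniformly on both plates,

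$$
I_n(z)=n^{-1/2}e^{-n\Phi(t)}\big(g_n(z)+o(1)\big),\qquad 
g_n(z)=\operatorname{Re}\frac{A_n}{\zeta_t-z}. \tag{4.6}
$$

Here $|A_n|>0$ is independent of $n$, and $A_n$ is real if $\zeta_t$ is real. The $g_n$ therefore lie in a compact family of continuous functions on the plates, no member of which vanishes on an interval.

On $[0,\infty]$ we have $|s_n|\le1$, with equality at the points $z(jK/n)$, which become dense. Thus (4.4) and (4.6) prove the estimate for $E_n(t)$.

The residues of $\operatorname{cd}(\,\cdot\,;k_n)$ have modulus $1/k_n=1/Z_n$. By (3.1), (4.4) and the chain rule,

$$
\Lambda_n(t)=\frac{\pi}{2K_n\omega Z_n}\cdot\frac1n\sum_{j=1}^n\frac{|\Pi(\sigma_j)|^{1/2}}{|\sigma_j|}\,|I_n(\sigma_j)|.
$$

Insert (4.6). The resulting averages of $|\Pi(\sigma_j)|^{1/2}|g_n(\sigma_j)|/|\sigma_j|$ are midpoint sums in $u$. By compactness of the family, they lie between positive constants for large $n$. Since $K_n\to\pi/2$ and $Z_n\asymp Z_{n-1}\asymp e^{-nH}$, this proves (4.2).

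For (4.3), the pointwise result and the continuity of $\Phi$ give $\liminf E_{n,T}^{1/n}\ge\exp(-\min_T\Phi)$. Conversely, fix $\varepsilon>0$ and $t_1\ne t_c$, and use the contour belonging to $t_1$ for all $t\in[t_1/(1+\varepsilon),t_1]$. Because $U\ge0$ and $\Phi(t_1)>0$, on this contour

$$
V_t\ge\frac t{t_1}V_{t_1}\ge\frac{V_{t_1}}{1+\varepsilon}.
$$

By (4.4) and (4.5), $E_n(t)=O(e^{-n\Phi(t_1)/(1+\varepsilon)})$ uniformly for these $t$. Cover $T$ by finitely many such intervals with $t_1\in[t_{\min},(1+\varepsilon)t_{\max}]$. Letting $n\to\infty$ and then $\varepsilon\to0$ gives $R=\min_T\Phi$. The minimum is attained at an endpoint, since $\Phi$ first increases and then decreases. ∎

The residues are thus exponentially smaller than an estimate through $\|C^{-1}\|_2$ suggests. They still grow exponentially, because $\Phi(t)\le U(\mathrm i\sqrt{ab})<H$.

### 4.3 Long time intervals

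Formula (4.3) allows pole intervals to be compared without computing any interpolant. Let $\tau=t_{\max}/t_{\min}$ and $\ell=\log\tau$.

**Theorem 4.3.** *The following statements hold as $\tau\to\infty$.*

1. *The pole intervals $[-n/t_{\min},\,-n/(\ell^2t_{\max})]$ give*
$$
R=\frac{\pi^2}{2\ell+4\log\ell+O(1)}.
$$
2. *The starting intervals $[-n/(\sqrt2\,t_{\min}),\,-n/(\sqrt2\,t_{\max})]$ of [13] give $R\sim\sqrt2\,\pi^2/\ell^2$.*
3. *If, for each $n$, the approximants for all $t\in T$ lie in one $n$-dimensional space of functions, then*
$$
\limsup_{n\to\infty}\frac1n\log\frac1{E_{n,T}}\le\frac{\pi^2}{2\ell+O(1)}.
$$

*Proof.* Put $\lambda=\pi/(2K)$ and $y=\lambda/t$, and recall that $2K=\log(b/a)+O(1)$. Equation (4.1) and the differential of $\theta$ become

$$
\zeta^2\Big(1+\frac a\zeta\Big)\Big(1+\frac\zeta b\Big)=-y^2,\qquad 
d\theta=\frac{\lambda\,d\zeta}{\zeta\sqrt{(1+a/\zeta)(1+\zeta/b)}}.
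$$

In case 1, $2K=\ell+2\log\ell+O(1)$, and both $a/y$ and $y/b$ are $O(1/\ell)$ uniformly on $T$. Rouché's theorem gives $\zeta_t=\mathrm iy(1+O(1/\ell))$, so $t\operatorname{Re}\zeta_t=O(\lambda/\ell)$. Integrating $d\theta$ along the circular arc from $|\zeta_t|$ to $\zeta_t$ gives $U(\zeta_t)=\frac\pi2\lambda(1+O(1/\ell))$. Hence $\Phi(t)=\pi^2/(4K+O(1))$ on $T$.

In case 2, $\lambda\sim\pi/\ell$, and the same argument gives $\Phi(t_{\min})\sim\pi^2/(2\ell)$. At $t=t_{\max}$ we have $y=\sqrt2\,\lambda a$, so $\zeta_t$ is real with $\zeta_t\sim-2\lambda^2a$. Then $t\zeta_t\sim-\sqrt2\,\lambda^2$ and $U(\zeta_t)\sim2\lambda\sqrt{|\zeta_t|/a}\sim2\sqrt2\,\lambda^2$. Therefore $R=\Phi(t_{\max})\sim\sqrt2\,\lambda^2$.

For statement 3, scale so that $T=[1,\tau]$. Let $J=[2,\tau+1]$ and $Z=Z_n(J,-J)$. The alternation points for this pair are symmetric, $\pm x_0,\dots,\pm x_n$ [16, (3.2)]. The matrix (2.1) is then $G=D\widehat CD$, where $D$ is diagonal and $\widehat C=[1/(x_i+x_j)]$ is positive definite. By Theorems 2.1 and 2.2, the eigenvalues of $G$ lie in $[Z^{1/2},Z^{-1/2}]$. In particular, $D_{ii}^2=2x_iG_{ii}\le2(\tau+1)Z^{-1/2}$.

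Put $t_i=x_i-1\in T$, and choose $\boldsymbol\beta\in\mathbb C^{n+1}$ with $\|\boldsymbol\beta\|_1=1$ and $\sum_i\beta_ir_{t_i,n}=0$. Then

$$
\frac{E_{n,T}^2}2\ge\int_0^\infty\Big|\sum_i\beta_ie^{-t_iz}\Big|^2e^{-2z}\,dz
=\boldsymbol\beta^*\widehat C\boldsymbol\beta
\ge Z^{1/2}\|D^{-1}\boldsymbol\beta\|_2^2\ge\frac Z{2(n+1)(\tau+1)}.
$$

Finally, $Z\ge\exp(-n\pi^2/(\ell+O(1)))$ by [5, (3.1)–(3.2)]. ∎

Statement 3 reflects the singular value decay of the truncated Laplace transform [15], and is included for comparison. It shows that the explicit intervals in statement 1 attain the best leading exponent for long time ranges, even in competition with complex poles. An analogous exponent, with the condition number of $A$ in place of $\tau$, arises in the work of Druskin, Knizhnerman and Zaslavsky [6]. Statement 2 shows that the refinement step in [13] is needed for large $\tau$, since the starting interval loses a factor of order $\log\tau$ in the exponent.

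## 5 Examples

The following examples are evaluations of the closed formulas above.

### 5.1 Equality in the singular value bound

Let $\mathcal E=[1,4]$ and $\mathcal F=-\mathcal E$. The function

$$
r(z)=\frac{z^2-2\sqrt5\,z+4}{z^2+2\sqrt5\,z+4}
$$

satisfies (2.2) at $\pm1,\pm2,\pm4$, so $Z_2(\mathcal E,\mathcal F)=(\sqrt5-2)^4$. On these points,

$$
G=\begin{pmatrix}5&2\sqrt{10}&4\\2\sqrt{10}&9&2\sqrt{10}\\4&2\sqrt{10}&5\end{pmatrix}.
$$

Its eigenvalues are $(\sqrt5+2)^2$, $1$ and $(\sqrt5-2)^2$. Thus $\kappa_2(G)=\|G\|_2^2=1/Z_2(\mathcal E,\mathcal F)$, as Theorems 2.1 and 2.2 assert.

### 5.2 The interpolation matrix

For $T=[10^{-3},1]$, the starting interval of [13] has $c/d=10^3$, so $H\approx1.02$. At degree $n=21$, Theorem 3.1 gives

$$
\kappa_2(D_1CD_2)=S_0/S_{20}\approx3.2\times10^8.
$$

No scaling and no choice of 21 nodes on each of the same plates can go below $1/Z_{20}\approx1.8\times10^8$.

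The constant $1/2$ in (3.3) cannot be increased. For $n=2$, Landen's transformation gives $S_1/S_0=\sqrt{Z_2}=\frac12Z_1(1+Z_2)$, and $Z_2\to0$ as $c/d\to1$.

## 6 Conclusions

The optimally scaled 2-norm condition number of a square Cauchy matrix is exactly the reciprocal of a Zolotarev number. The interpolation matrix of Güttel and Shao can be scaled to within a factor of two of the optimum for its plates, and the scaled matrix is diagonalized by a cosine transform. For pole intervals proportional to the degree and $t\ne t_c$, the amplification factor $\Lambda_n(t)$ has the order of this condition number multiplied by the approximation error.

Two limitations remain. Theorem 2.1 allows arbitrary complex nodes, but we have proved that (1.2) is attained for prescribed infinite sets only when they are real and separated. Also, Corollary 3.2 covers the numerically refined pole intervals of [13], whereas Theorem 4.2 requires intervals proportional to $n$. We have not shown that the refined intervals scale in this way.

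## References

1. J.-E. Andersson, Approximation of $e^{-x}$ by rational functions with concentrated negative poles, *J. Approx. Theory* 32 (1981).
2. F. L. Bauer, Optimally scaled matrices, *Numer. Math.* 5 (1963).
3. B. Beckermann, The condition number of real Vandermonde, Krylov and positive definite Hankel matrices, *Numer. Math.* 85 (2000).
4. B. Beckermann and A. Gryson, Extremal rational functions on symmetric discrete sets and superlinear convergence of the ADI method, *Constr. Approx.* 32 (2010).
5. B. Beckermann and A. Townsend, On the singular values of matrices with displacement structure, *SIAM J. Matrix Anal. Appl.* 38 (2017). Numbering as in arXiv:1609.09494.
6. V. Druskin, L. Knizhnerman and M. Zaslavsky, Solution of large scale evolutionary problems using rational Krylov subspaces with optimized shifts, *SIAM J. Sci. Comput.* 31 (2009).
7. M. Fasi and B. Hashemi, Conditioning of solutions to the Sylvester equation, arXiv:2609.04050 (2026).
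8. D. Fasino, Orthogonal Cauchy-like matrices, *Numer. Algorithms* 92 (2023).
9. D. Fasino and V. Olshevsky, How bad are symmetric Pick matrices?, *Contemp. Math.* 280 (2001).
10. M. Fiedler and F. J. Hall, G-matrices, *Linear Algebra Appl.* 436 (2012).
11. G. H. Golub and J. M. Varah, On a characterization of the best $\ell_2$-scaling of a matrix, *SIAM J. Numer. Anal.* 11 (1974).
12. S. Güttel and S. Shao, Concentrated real-pole uniform-in-time approximation of the matrix exponential, arXiv:2511.21858 (2025).
13. S. Güttel and S. Shao, Uniform-in-time rational approximation of the matrix exponential with real poles, arXiv:2607.18018 (2026).
14. N. Hale, N. J. Higham and L. N. Trefethen, Computing $A^\alpha$, $\log(A)$, and related matrix functions by contour integrals, *SIAM J. Numer. Anal.* 46 (2008).
15. R. R. Lederman and V. Rokhlin, On the analytical and numerical properties of the truncated Laplace transform I, *SIAM J. Numer. Anal.* 53 (2015).
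16. J. E. Moussa, Minimax separation of the Cauchy kernel, *SIAM J. Numer. Anal.* 58 (2020). Numbering as in arXiv:1909.06911.
17. *NIST Digital Library of Mathematical Functions*, https://dlmf.nist.gov.
18. S. Schechter, On the inversion of certain matrices, *Math. Tables Aids Comput.* 13 (1959).
19. L. N. Trefethen, Rational Chebyshev approximation on the unit disk, *Numer. Math.* 37 (1981).
20. F. Xue and T. Zhang, Uniform Chebyshev asymptotics for repeated-pole rational approximation of the exponential, arXiv:2609.21028 (2026).
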